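\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\usepackage[linesnumbered,algoruled,vlined]{algorithm2e}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}
\title{The Linear Query Threshold of Submodular Maximization Under Binary Packing Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the best approximation ratio that linearly many value queries can achieve for monotone submodular maximization under $d$ binary packing constraints. We first show that every budget vector $\bb$ has a sharp threshold $\rho(\bb)$: a randomized algorithm attains $\rho(\bb)-\varepsilon$ with $O_{\bb,\varepsilon}(n)$ queries, whereas $\rho(\bb)+\varepsilon$ requires $\Omega_{\bb,\varepsilon}(n^2)$ queries. We next compute the threshold for two unit budgets, where the task is to choose one element from each of two lists. It equals $(1+1/e)/2\approx 0.684$. Lastly we prove that for $d$ unit budgets it is $1-1/e+\Theta(1/(d\log d))$. The corresponding values for a cardinality constraint are $3/4$ and $1-1/e+\Theta(1/d)$. Hence, with subquadratically many queries, a partition matroid can be strictly harder than a uniform matroid of the same rank.
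\end{abstract}

\section{Introduction}

Let $E$ be a ground set of $n$ elements. A function $f:2^E\to\mathbb{R}_{\ge0}$ is \emph{monotone submodular} if the marginal gain $f_S(v)=f(S+v)-f(S)$ is non-negative and does not increase as $S$ grows. Given a value oracle, such a function can be maximized to within $1-1/e-\varepsilon$ in polynomial time under a cardinality constraint~\cite{NWF}, a matroid~\cite{CCPV}, or a constant number of knapsack constraints~\cite{KST}. Much recent work, following~\cite{BV}, aims to reduce the number of queries to nearly linear.

We consider \emph{binary packing constraints} $\mathcal{I}=\{S\subseteq E\mid \mathbf{A}\mathbf{x}_S\le\bb\}$, where $\mathbf{A}\in\{0,1\}^{d\times n}$ and $\bb$ is a vector of positive integers. For constant $d$, Li~\cite{Li} presented a deterministic $(1/2-\varepsilon)$-approximate algorithm with $O_\varepsilon(n\log\log n)$ queries, and stressed that this ratio depends neither on $d$ nor on the budgets. His main tool is a \emph{shadow set}. Instead of enumerating the valuable elements of the optimum, he guesses the column and the approximate marginal gain of each, and takes a substitute that matches the guess. The substitutes retain about half the value of the elements they replace.

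The ratio $1/2$ can now be improved. Guessing, up to a factor $1+\varepsilon$, how many optimal elements have each column reduces the problem to polylogarithmically many partition matroids. For these, $1-1/e-\varepsilon$ is achievable with nearly linearly many queries~\cite{EN,GKSS}, even deterministically~\cite{Terao}. For fixed budgets, Inamdar~\cite{Inamdar} obtains the same ratio deterministically in linear time.

However, $1-1/e$ is not the limit for any fixed system. For $d=1$, Nemhauser and Wolsey~\cite{NW} showed that the best ratio with linearly many queries is the greedy ratio $1-(1-1/b)^b$. To our knowledge the answer is unknown already for $d=2$ and $\bb=(1,1)$. The rank-dependent analysis of local search by Filmus and Ward~\cite{FW1,FW2} gives $2/3$ at rank two, and its advantage over $1-1/e$ is superexponentially small in the rank. We therefore ask: \emph{how good can a shadow of the optimum be if it must be found with linearly many queries, and how does the answer depend on the number of constraints?}

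\subsection{Results Overview}

Throughout, $f$ is monotone submodular, $\OPT$ is an optimal set, and $K=\sum_j b_j$. An algorithm may query any set. It is \emph{$\alpha$-approximate} if it always returns a feasible set, and this set has expected value at least $\alpha f(\OPT)$.

\paragraph{Arbitrary budgets.} In Section~\ref{sec:threshold} we show that the query complexity jumps from linear to quadratic at a single ratio.

\begin{theorem}\label{thm:threshold}
For every budget vector $\bb$ there is a number $\rho(\bb)$ such that the following hold for all $\varepsilon\in(0,1)$, on the class of instances with budgets $\bb$.
\begin{enumerate}
\item[(i)] There is a randomized $(\rho(\bb)-\varepsilon)$-approximate algorithm with $O_{\bb}(n/\varepsilon^4)$ queries.
\item[(ii)] Every randomized $(\rho(\bb)+\varepsilon)$-approximate algorithm makes at least $\varepsilon^3n^2/(100K^4)-1$ queries in the worst case.
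\end{enumerate}
If all $d$ budgets equal $1$, then (ii) holds already for partition matroids with $d$ parts of capacity one, and on these the algorithm in (i) makes $O(d^5n/\varepsilon^4)$ queries.
\end{theorem}

Thus, for fixed budgets, $n^{1.99}$ queries give no better ratio than $O(n)$ queries. We write $\rho_d$ for the threshold of $d$ unit budgets.

\paragraph{Two constraints.} In Section~\ref{sec:two} we solve the first case beyond a cardinality constraint.

\begin{theorem}\label{thm:two}
$\rho_2=\frac12(1+\frac1e)$. The ratio $\rho_2-\varepsilon$ is attained with $O(n/\varepsilon^2)$ queries.
\end{theorem}

\paragraph{Many constraints.} In Section~\ref{sec:many} we determine the dependence on $d$.

\begin{theorem}\label{thm:many}
For $d\ge2$, $\displaystyle\rho_d=1-\frac1e+\Theta\Big(\frac1{d\log d}\Big)$.
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
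\textbf{Partition matroid, $o(n^2)$ queries} & \textbf{Rank $2$} & \textbf{Rank $d$}\\
\hline\hline
Ratio of local search~\cite{FW1,FW2} & $2/3$ & $1-1/e+d^{-\Theta(d)}$\\ \hline
Limit given by the hard function of~\cite{NW} & $3/4$ & $1-1/e+\Theta(1/d)$\\ \hline
This paper (ratio and limit) & $(1+1/e)/2$ & $1-1/e+\Theta(1/(d\log d))$\\ \hline
\end{tabular}
\caption{Bounds for fixed rank, omitting arbitrarily small additive terms.}
\end{table}

Unlike the algorithm of~\cite{Li}, ours is randomized. We do not know whether deterministic algorithms reach the same thresholds.

Theorem~\ref{thm:threshold} combines several known ideas. Hiding an optimum in a symmetric function goes back to~\cite{NW} and to the symmetry gap of Vondr\'ak~\cite{Vondrak}. Filmus and Ward~\cite{FW1,FW2} derived the weights of their algorithm from a linear program. Chen et al.~\cite{CGLSZ} recently proved a duality between hard instances and algorithms, which also includes a step that repairs an approximate hard instance. Their result concerns non-monotone maximization and separates polynomial from exponential query complexity. Running one online learner for each position of the solution is due to Streeter and Golovin~\cite{SG}, and bandit algorithms are also used to save queries in~\cite{GKSS}.

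\section{An Optimal Linear Query Algorithm for Binary Packing Constraints}\label{sec:threshold}

We take the shadow of an optimal element $o_i$ to be a distribution $\mu_i$ on the elements with the same column. The following definition records the expected value of $x_i$ samples from each $\mu_i$, together with the optimal elements indexed by $J$.

Let $\N=\{0,1,\dots\}$, and let $\be_i$ be the $i$-th unit vector. The \emph{size} of a point $(x,J)\in\N^k\times2^{[k]}$ is $|x|+|J|$, where $|x|=\sum_ix_i$. A \emph{step} adds a unit vector to $x$ or a new index to $J$.

\begin{definition}[Table]
A \emph{$k$-table} is a function $h:\N^k\times2^{[k]}\to\mathbb{R}_{\ge0}$ such that
\begin{enumerate}
\item[(T1)] the gain of $h$ along every step is non-negative;
\item[(T2)] the gain of a step does not increase if another step is taken first (the two steps may add the same unit vector);
\item[(T3)] $h(\zero,[k])\ge1$.
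\end{enumerate}
Its \emph{defects} are $D_{i,x}(h)=h(x,\{i\})-h(x+\be_i,\varnothing)$. It is \emph{perfect} if all its defects vanish.
\end{definition}

In a perfect table, a single optimal element looks exactly like its shadow. Perfect tables are closed under averaging, under permuting $[k]$, and under the truncation $h\mapsto\min\{h,1\}$.

\begin{definition}[Threshold]
A \emph{profile} is a sequence $\ba=(a_1,\dots,a_k)$ of $k\ge1$ non-zero vectors in $\{0,1\}^d$ with $\sum_ia_i\le\bb$. Let $\mathcal{P}(\ba)=\{x\in\N^k\mid\sum_ix_ia_i\le\bb\}$, and define
\[
\rho(\ba)=\inf_{h\text{ perfect}}\ \max_{x\in\mathcal{P}(\ba)}h(x,\varnothing),
\qquad
\rho(\bb)=\min_{\ba}\rho(\ba).
\]
\end{definition}

Note that $k\le K$, and $|x|\le K$ for $x\in\mathcal{P}(\ba)$. For $d$ unit budgets we have $k\le d$ and $\mathcal{P}(\ba)=\{0,1\}^k$. A perfect $k$-table becomes a perfect $d$-table if the extra coordinates are ignored. Hence the profile of the $d$ unit vectors attains the minimum, and
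\begin{equation}\label{eq:rhod}
\rho_d=\inf\{h(\one,\varnothing)\mid h\text{ is a perfect $d$-table}\}.
\end{equation}

\paragraph{Algorithm overview.} Duality provides weights $\lambda_{i,x}$ such that, instead of making every defect vanish, it suffices to keep the single sum $\sum\lambda_{i,x}D_{i,x}$ small. The terms with index $i$ measure how much better $o_i$ scores than a sample from $\mu_i$ in a certain random test. This is the regret of a bandit learner that plays $\mu_i$, so it can be controlled without knowing $o_i$. We use the following result.

\begin{proposition}[Audibert and Bubeck~\cite{AB}]\label{prop:bandit}
There are an absolute constant $C$ and a learner for at most $n$ arms and $T$ rounds with the following guarantee. In round $t$, the learner chooses a distribution $\mu^t$, draws an arm $v$ from it, and observes only the reward $r^t(v)\in[-1,1]$. The function $r^t$ may depend on the past and on randomness independent of the current draw. Then, for every fixed arm $o$,
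\[
\E\sum_{t=1}^T\Big(r^t(o)-\sum_v\mu^t(v)r^t(v)\Big)\le C\sqrt{nT}.
\]
\end{proposition}

For $\mu=(\mu_1,\dots,\mu_k)$, we write $X\sim\mu[x]$ for the set formed by $x_i$ samples from $\mu_i$ for each $i$, all independent.

\medskip
\begin{algorithm}[H]
\small
\caption{Shadow Learning $(\ba,\pi,\lambda,T)$}\label{alg}
\textbf{Initialization:} $Z\leftarrow$ elements with zero column, $g(S)\leftarrow f(S\cup Z)$, $M\leftarrow\max_vg_\varnothing(v)$\;
\lIf{$M=0$}{\Return $Z$}
For each $i\in[k]$, set $\Lambda_i\leftarrow\sum_x|\lambda_{i,x}|$ and start a learner whose arms are the elements with column $a_i$\;
\For{$t=1:T$}{
 $\mu^t\leftarrow$ the $k$ current distributions of the learners\;
 \For{$i\in[k]$ with $\Lambda_i>0$}{
  Draw $x$ with probability $|\lambda_{i,x}|/\Lambda_i$, then $X\sim\mu^t[x]$, and independently $v\sim\mu_i^t$\;
  Give learner $i$ the reward $\operatorname{sgn}(\lambda_{i,x})\,g_X(v)/M$ for arm $v$\;
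 }
}
Draw a uniform $t\in[T]$, then $x\sim\pi$ and $X\sim\mu^t[x]$\;
\Return $X\cup Z$
\end{algorithm}

\subsection{Performance analysis}

Here $\pi$ is a distribution on $\mathcal{P}(\ba)$, so the output is always feasible. If $M=0$ then $Z$ is optimal. Otherwise we may assume that $\OPT=Z\cup\{o_1,\dots,o_k\}$ with $k\ge1$, and we call the columns of $o_1,\dots,o_k$ the profile of $\OPT$.

\begin{lemma}\label{lem:alg}
Let $\ba$ be the profile of $\OPT$, and let $\sum_{i,x}|\lambda_{i,x}|\le\Lambda$. Suppose that
\begin{equation}\label{eq:cert}
\sum_x\pi_x\,h(x,\varnothing)+\sum_{i,x}\lambda_{i,x}D_{i,x}(h)\ge\gamma
\end{equation}
for every $k$-table $h$ whose steps gain at most $1$. Then Algorithm~\ref{alg} makes $O(n+kT)$ queries and returns expected value at least $(\gamma-C\Lambda\sqrt{n/T})f(\OPT)$.
\end{lemma}

\begin{proof}
Define
\[
h^t(x,J)=\E_{X\sim\mu^t[x]}\,g(X\cup\{o_i\mid i\in J\})\big/f(\OPT).
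\]
Each step adds one element to the set, so $h^t$ is a table by monotonicity and submodularity. Every set $Z+v$ is feasible. Hence $M\le f(\OPT)$, and steps gain at most $1$.

The draw of $(x,X)$ defines a reward $r_i^t$ for all arms of learner $i$, independently of $v$. Conditioned on the rounds before $t$,
\[
\E\Big[r_i^t(o_i)-\sum_v\mu_i^t(v)r_i^t(v)\Big]=\frac{f(\OPT)}{M\Lambda_i}\sum_x\lambda_{i,x}D_{i,x}(h^t).
\]
Proposition~\ref{prop:bandit} therefore gives $\E\sum_t\sum_{i,x}\lambda_{i,x}D_{i,x}(h^t)\le C\Lambda\sqrt{nT}$. The expected value of the output is $f(\OPT)\cdot\frac1T\E\sum_t\sum_x\pi_xh^t(x,\varnothing)$. The claim follows by averaging (\ref{eq:cert}) over $t$.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $L=\lceil2K/\varepsilon\rceil$ and $\Lambda=4K(L+1)$. For every profile $\ba$ there are $\pi$ and $\lambda$, with $\sum|\lambda_{i,x}|\le\Lambda$, such that every $k$-table satisfies (\ref{eq:cert}) with $\gamma=\rho(\ba)-\varepsilon/2$. They can be computed from a finite linear program that depends only on $\ba$, $\bb$ and $\varepsilon$.
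\end{lemma}

\begin{proof}
Let $\mathcal{H}$ be the polyhedron of non-negative functions on the points of size at most $L+1$ that satisfy (T1)--(T3) there. Take $h\in\mathcal{H}$, and let $\delta=\max_{i,\,|x|\le L}|D_{i,x}(h)|$. We turn $h$ into a perfect table.

First replace each value $h(x,\{i\})$ by $h(x+\be_i,\varnothing)$. This removes the defects and changes each value by at most $\delta$, so (T1)--(T3) are violated by at most $4\delta$. Next add $\varphi(j)$ at every point of size $j$, where
\[
\varphi(0)=0,\qquad \varphi(j+1)-\varphi(j)=1/L+4\delta(L+1-j)\quad(0\le j\le L).
\]
The increments of $\varphi$ are at least $4\delta$ and decrease by $4\delta$ each time, so (T1)--(T3) hold again. The result is at least $1$ at sizes $L$ and $L+1$. Truncating it at $1$, and extending it by $1$ to all larger sizes, gives a perfect table. Since $\varphi(K)\le\varepsilon/2+\Lambda\delta$, we obtain
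\[
\max_{x\in\mathcal{P}(\ba)}h(x,\varnothing)+\Lambda\max_{i,\,|x|\le L}|D_{i,x}(h)|\ge\rho(\ba)-\varepsilon/2
\qquad\text{for all }h\in\mathcal{H}.
\]
The left side is the maximum of the left side of (\ref{eq:cert}) over the polytope of pairs $(\pi,\lambda)$ with $\lambda$ supported on $|x|\le L$ and $\sum|\lambda_{i,x}|\le\Lambda$. By linear programming duality, a single pair works for all $h\in\mathcal{H}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

\subsubsection{Approximation ratio and complexity}

For every profile whose columns occur in $\mathbf{A}$, run Algorithm~\ref{alg} with the weights of Lemma~\ref{lem:dual} and $T=\lceil4C^2\Lambda^2n/\varepsilon^2\rceil$. Return the best output. By Lemma~\ref{lem:alg}, this is $(\rho(\bb)-\varepsilon)$-approximate. Each run makes $O(K^5n/\varepsilon^4)$ queries, and the number of profiles depends only on $\bb$. For a partition matroid with unit capacities, some optimum meets every non-empty part, so one run suffices.

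\subsubsection{Query lower bound}

We may assume that $n\ge K$. Choose a profile $\ba$ with $\rho(\ba)=\rho(\bb)$; for unit budgets, choose the $d$ unit vectors. Let $h$ be a perfect table with $h(x,\varnothing)\le\rho(\bb)+\varepsilon/4$ on $\mathcal{P}(\ba)$.

Split $E$ into lists $E_1,\dots,E_k$ of size at least $n/(2k)$, and give the elements of $E_i$ the column $a_i$. Let $x(S)=(|S\cap E_i|)_{i\in[k]}$ and $L=\lceil4K/\varepsilon\rceil\le5K/\varepsilon$. Pick $o_i\in E_i$ uniformly and independently, let $O=\{o_1,\dots,o_k\}$, and define
\begin{align*}
f^0(S)&=\min\big\{1,\ h(x(S),\varnothing)+|S|/L\big\},\\
f^O(S)&=\min\big\{1,\ h(x(S\setminus O),\{i\mid o_i\in S\})+|S|/L\big\}.
\end{align*}
Both functions are monotone submodular. The optimum of $f^O$ is $f^O(O)=1$, while $f^0\le\rho(\bb)+\varepsilon/2$ on feasible sets. Since $h$ is perfect, $f^0(S)\ne f^O(S)$ requires both $|S|<L$ and $|S\cap O|\ge2$. For a fixed $S$, this has probability at most $2L^2k^2/n^2$.

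Fix the random bits of an algorithm with at most $Q$ queries, and run it on $f^0$. Except with probability $2(Q+1)L^2k^2/n^2$, the two functions agree on all its queries and on its output. In that case the run on $f^O$ is identical. Hence its expected value on $f^O$ is at most
\[
\rho(\bb)+\varepsilon/2+2(Q+1)L^2k^2/n^2.
\]
The ratio $\rho(\bb)+\varepsilon$ thus forces $Q+1\ge\varepsilon n^2/(4L^2k^2)\ge\varepsilon^3n^2/(100K^4)$. \qed

\paragraph{Remark.} In our notation, the hard function of~\cite{NW} is essentially the perfect table
\begin{equation}\label{eq:nw}
h(x,J)=1-\Big(1-\frac{|J|}k\Big)\Big(1-\frac1k\Big)^{|x|}.
\end{equation}
It shows that $\rho(\bb)\le1-(1-1/k)^k$ for $k=\max_jb_j$. So once some budget exceeds $1/\varepsilon$, the known ratio $1-1/e-\varepsilon$ is within $O(\varepsilon)$ of the threshold.

\section{A Tight $(\frac12+\frac1{2e}-\varepsilon)$-Approximate Algorithm for Two Constraints}\label{sec:two}

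\paragraph{Algorithm overview.} For two lists the weights are explicit. Let
\[
\lambda_0=\frac12\Big(1-\frac1e\Big),\qquad
\lambda_s=\int_0^1z^{s-1}(1-z)^2e^{-z}\,dz\quad(s\ge1).
\]
For $i\in\{1,2\}$, set $\lambda_{i,(0,0)}=\lambda_0$ and $\lambda_{i,(s,0)}=\lambda_{i,(0,s)}=\lambda_s/2$ for $s\ge1$. All other weights are zero, and $\pi$ is concentrated on $(1,1)$. Thus each learner is rewarded with its marginal gain over a random number of samples, all taken from one randomly chosen list. Since $\sum_{s\ge1}\lambda_s=1/e$, the total weight is $\Lambda=1+1/e$.

\subsection{Approximation ratio}

\begin{lemma}\label{lem:twoalg}
These weights satisfy (\ref{eq:cert}) with $\gamma=\frac12(1+\frac1e)$ for every $2$-table whose steps gain at most $1$.
\end{lemma}

\begin{proof}
The sequence $(\lambda_s)_{s\ge1}$ is positive, decreasing and $O(s^{-3})$, with $\lambda_1=1-2/e$ and $\lambda_2=3-8/e$. Let $m_s=(s+2)\lambda_s-\lambda_{s+1}$, so that $m_1=2/e$. For $s\ge2$, integrating the derivative of $z^{s-1}(1-z)^3e^{-z}$ over $[0,1]$ gives $(s-1)\lambda_{s-1}-(s+3)\lambda_s+\lambda_{s+1}=0$. Equivalently,
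\begin{equation}\label{eq:rec}
(s-1)\lambda_{s-1}-\lambda_s=m_s\qquad(s\ge2).
\end{equation}

Define
\[
u(s,t)=1-\frac{h((s,t),\varnothing)+h((t,s),\varnothing)}2,\qquad
\delta_s=\frac12\sum_{i=1}^2\big(D_{i,(s,0)}(h)+D_{i,(0,s)}(h)\big).
\]
The function $u$ is symmetric and convex in each argument. It grows at most linearly, and $|\delta_s|\le2$, so all series below converge absolutely. Write $A_s=u(s,0)$, $U_s=u(s,1)$ and $V_s=u(s,s+1)$. We must show that $U_1\le\lambda_0+\sum_{s\ge0}\lambda_s\delta_s$.

By (T1)--(T3), we have $1\le h(x,\{1,2\})\le h(x,\{1\})+h(x,\{2\})-h(x,\varnothing)$. Averaging over $x=(s,0)$ and $x=(0,s)$ gives
\begin{equation}\label{eq:axis}
A_{s+1}+U_s\le A_s+\delta_s\qquad(s\ge0).
\end{equation}
For $s\ge2$, the convex function $u(s,\cdot)$ equals $V_{s-1}$ at $s-1$ and $V_s$ at $s+1$. Extrapolating to $0$ and to $1$,
\[
2A_s\ge(s+1)V_{s-1}-(s-1)V_s,\qquad 2U_s\ge sV_{s-1}-(s-2)V_s.
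\]
Multiply (\ref{eq:axis}) by $\lambda_s$ and sum over $s\ge1$. By these two bounds and (\ref{eq:rec}),
\begin{align*}
\lambda_1(A_1-U_1)+\sum_{s\ge1}\lambda_s\delta_s
&\ge\sum_{s\ge2}\big[(\lambda_{s-1}-\lambda_s)A_s+\lambda_sU_s\big]\\
&\ge\frac12\sum_{s\ge2}\big[m_{s-1}V_{s-1}-m_sV_s\big]=\frac{V_1}e\ge\frac{2U_1-A_1}e.
\end{align*}
The last step uses the convexity of $u(1,\cdot)$. Rearranging gives $U_1\le(1-1/e)A_1+\sum_{s\ge1}\lambda_s\delta_s$. Finally, $U_0=A_1$ and $A_0\le1$, so (\ref{eq:axis}) at $s=0$ yields $A_1\le(1+\delta_0)/2$.
\end{proof}

\subsection{A matching table}

\begin{lemma}\label{lem:twohard}
There is a perfect $2$-table with $h((1,1),\varnothing)=\frac12(1+\frac1e)$.
\end{lemma}

\begin{proof}
Let $Y$ be a Poisson variable of mean $1$. Put $q_s=\Pr[Y\ge s]$ and $\alpha_s=\sum_{j\ge s}q_j$, so that $\alpha_0=2$, $\alpha_1=1$ and $\alpha_2=1/e$. The identity $\Pr[Y=j]=(j+1)\Pr[Y=j+1]$ implies
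\begin{equation}\label{eq:poisson}
q_s\ge(s+1)q_{s+1},\qquad \alpha_s\ge(s+1)\alpha_{s+1},\qquad \alpha_{s+1}=\E(Y-s)^+=q_s-sq_{s+1}.
\end{equation}
Define
\[
u(s,t)=u(t,s)=\tfrac12(\alpha_s-t\alpha_{s+1})\qquad(t\le s).
\]
By (\ref{eq:poisson}), $u$ is non-negative and the formula also holds for $t=s+1$. Consequently
\[
2[u(s,t)-u(s+1,t)]=\begin{cases}q_s-tq_{s+1}&\text{if }t\le s,\\ \alpha_{t+1}&\text{if }t\ge s,\end{cases}
\]
and the two expressions agree at $t=s$. This quantity is non-negative and non-increasing in $t$. It is constant in $s$ for $s\le t$. For $s\ge t$, raising $s$ by one lowers it by $\Pr[Y=s]-t\Pr[Y=s+1]\ge0$. Hence the decrements of $u$ are non-negative and non-increasing in both arguments. In particular $u\le u(0,0)=1$.

For $t\le s$ we also have $2u(s+1,t)\le\alpha_{s+1}=2[u(s,t)-u(s,t+1)]$. By symmetry,
\begin{equation}\label{eq:plant}
u(x+\be_1)+u(x+\be_2)\le u(x)\qquad\text{for all }x\in\N^2.
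\end{equation}
Now set
\[
h(x,\varnothing)=1-u(x),\qquad h(x,\{i\})=1-u(x+\be_i),\qquad h(x,\{1,2\})=1.
\]
The cases of (T1) and (T2) that avoid $J=\{1,2\}$ were checked above. Adding the second index to $\{i\}$ gains $u(x+\be_i)$, which is non-negative and non-increasing in $x$. Steps in $x$ gain nothing at $J=\{1,2\}$. For two steps in $J$, (T2) is exactly (\ref{eq:plant}). So $h$ is a perfect table, and $u(1,1)=\frac12(1-\frac1e)$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:two}.} Apply Lemma~\ref{lem:twoalg} to perfect tables truncated at $1$. By (\ref{eq:rhod}), this gives $\rho_2\ge\frac12(1+\frac1e)$, and Lemma~\ref{lem:twohard} gives equality. For the algorithm, return the best among the sets $Z+v$ and the output of Algorithm~\ref{alg} with the weights above. By Lemma~\ref{lem:alg}, $T=O(n/\varepsilon^2)$ rounds suffice. \qed

\section{Dependence on the Number of Constraints}\label{sec:many}

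We bound the infimum in (\ref{eq:rhod}) from both sides, with $k=d$.

\subsection{Approximation ratio}

\begin{proposition}\label{prop:lower}
Every perfect $k$-table satisfies $\displaystyle h(\one,\varnothing)\ge1-\frac1e+\frac1{700\,k\,(2+\ln(8k))}$.
\end{proposition}

We may assume that $h\le1$ and that $h$ is invariant under permutations of $[k]$. Define
\[
u(x)=1-h(x,\varnothing),\qquad w_i(x)=u(x)-u(x+\be_i),\qquad y_I(x)=1-h(x,[k]\setminus I).
\]
Then $y_\varnothing=0$ and $y_{[k]}=u$. Each $y_I$ is convex in every coordinate, and each $w_i$ is non-increasing. Since $h$ is perfect, (T2) gives
\begin{equation}\label{eq:remove}
y_I(x)\le y_{I-i}(x)+w_i(x)\qquad(i\in I).
\end{equation}

Let $\Gamma=1/e-u(\one)$ be the quantity to be bounded. We may assume that $u(\one)\ge1/4$, since otherwise $\Gamma>1/10$. Let $U(t)=\E u(X)$, where $X$ has independent Bernoulli$(t)$ coordinates. By (\ref{eq:remove}) we have $u\le\sum_iw_i$, and $\E w_i(X)\le-U'(t)/k$. So the \emph{slack} $s(t)=-U'(t)-U(t)$ is non-negative, and
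\begin{equation}\label{eq:slack}
\int_0^1s(t)\,dt\le\int_0^1e^ts(t)\,dt=U(0)-eU(1)\le e\Gamma.
\end{equation}
This is the usual proof of $1-1/e$~\cite{CCPV}. To show that the slack cannot be too small, we gradually move a small fraction of the samples into fewer and fewer lists.

\paragraph{The concentration process.} Let $c=1/(4+2\ln(8k))$, and fix $t\in[c,1]$. We define a vector $X^\theta$ for times $\theta\ge1$, whose coordinates evolve independently.
\begin{itemize}
\item At time $1$, a coordinate is \emph{active} with value $1$ with probability $c$. It is inactive with value $1$ with probability $t-c$, and inactive with value $0$ otherwise. Inactive coordinates never change.
\item For each integer $j\ge1$, a coordinate that is still active moves at a uniformly random time in $(j,j+1)$. With probability $j/(j+1)$ it goes from $j$ to $j+1$. Otherwise it drops to $0$ and becomes inactive.
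\end{itemize}
Every move preserves the mean. A coordinate is active at time $\theta$ with probability $c\,p(\theta)$, where $p$ is the piecewise linear interpolation of $p(j)=1/j$. Define
\[
F(\theta,t)=\E u(X^\theta),\qquad G(\theta,t)=\int_1^\theta p(z)\,\partial_\theta F(z,t)\,dz.
\]
Both functions are continuous, and they are polynomials on each strip $j\le\theta\le j+1$. Also $F(1,t)=U(t)$.

\begin{lemma}\label{lem:transport}
For non-integer $\theta>1$ and $t\in[c,1]$, we have $\partial_\theta F\ge0$ and $\partial_\theta F+c\,\partial_tG\le s(t)$.
\end{lemma}

\begin{proof}
Let $j=\lfloor\theta\rfloor$ and $\psi_\theta(m)=\E w_1(m,X_2^\theta,\dots,X_k^\theta)$, which is non-increasing in $m$. In the law of one coordinate, raising $t$ moves mass from $0$ to $1$. Raising $\theta$ removes mass from $j$ at rate $c/j$, adds mass to $j+1$ at rate $c/(j+1)$, and adds the rest to $0$. By symmetry,
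\[
\partial_tF=-k\psi_\theta(0),\qquad
\partial_\theta F=\frac{kc}{j+1}\Big(\frac1j\sum_{m<j}\psi_\theta(m)-\psi_\theta(j)\Big).
\]
Since $p(\theta)\ge1/(j+1)$, it follows that
\begin{equation}\label{eq:dF}
0\le\partial_\theta F\le kc\,p(\theta)\big(\psi_\theta(0)-\psi_\theta(j)\big).
\end{equation}

Let $I_\theta$ be the set of active coordinates, and let $Y_\theta=\E y_{I_\theta}(X^\theta)$. Applying (\ref{eq:remove}) to all coordinates outside $I_1$ gives
\begin{equation}\label{eq:start}
Y_1\ge U(t)-k(1-c)\psi_1(0)=kc\,\psi_1(0)-s(t).
\end{equation}

Almost surely the moves happen one at a time. If $I$ is the active set just before a move, convexity shows that the move does not decrease $y_I$ in expectation. When coordinate $i$ drops to $0$, removing $i$ from $I$ loses at most $w_i$ of the new vector, by (\ref{eq:remove}). The drop time of coordinate $i$ has density $-c\,p'$ and is independent of the other coordinates. Hence
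\begin{equation}\label{eq:middle}
Y_1\le Y_\theta-kc\int_1^\theta p'(z)\,\psi_z(0)\,dz.
\end{equation}

At time $\theta$, every active coordinate has value at least $j$. Thus (\ref{eq:remove}) and (\ref{eq:dF}) give
\begin{equation}\label{eq:end}
Y_\theta\le kc\,p(\theta)\psi_\theta(j)\le kc\,p(\theta)\psi_\theta(0)-\partial_\theta F.
\end{equation}
Combining (\ref{eq:start})--(\ref{eq:end}) and integrating by parts,
\[
\partial_\theta F\le s(t)+kc\int_1^\theta p(z)\,\partial_z\psi_z(0)\,dz=s(t)-c\,\partial_tG. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Fix a non-integer $\theta\in(1,8k)$, and let $t(z)=\frac12-c\int_z^\theta p$ for $z\in[1,\theta]$. Since $\int_1^{8k}p\le1+\ln(8k)$, the choice of $c$ ensures $t(z)\ge c$. By Lemma~\ref{lem:transport},
\[
\frac{d}{dz}\,c\,G(z,t(z))=c\,p(z)\big(\partial_\theta F+c\,\partial_tG\big)\le t'(z)\,s(t(z)).
\]
As $G(1,\cdot)=0$, we get $c\,G(\theta,\frac12)\le\int_0^{1/2}s$. Now integrate the inequality of Lemma~\ref{lem:transport} over $t\in[\frac12,1]$. Using $G(\theta,1)\ge0$ and (\ref{eq:slack}),
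\[
\int_{1/2}^1\partial_\theta F(\theta,t)\,dt\le\int_{1/2}^1s(t)\,dt+c\,G(\theta,\tfrac12)\le e\Gamma.
\]
Integrating over $\theta$ gives
\begin{equation}\label{eq:total}
\int_{1/2}^1\big(F(8k,t)-U(t)\big)\,dt\le8ek\,\Gamma.
\end{equation}

On the other hand, some coordinate is active at time $8k$ with probability at most $c/8$. Setting the active coordinates to $0$ leaves independent Bernoulli$(t-c)$ coordinates. Since $0\le u\le1$ and $-U'\ge U\ge u(\one)\ge1/4$,
\[
F(8k,t)\ge U(t-c)-c/8\ge U(t)+c/8.
\]
Together with (\ref{eq:total}), this yields $\Gamma\ge c/(128ek)$. The claim follows because $256e<700$.
\end{proof}

\subsection{A matching table}\label{sec:construction}

\begin{proposition}\label{prop:upper}
For all sufficiently large $k$, there is a perfect $k$-table with $h(\one,\varnothing)\le1-1/e+O(1/(k\log k))$.
\end{proposition}

\paragraph{Overview of the construction.} The table (\ref{eq:nw}) exceeds $1-1/e$ by $\Theta(1/k)$ because a second sample from a list is worth less than the first. We multiply this curvature by a factor $\kappa(a)$, where $a$ is the number of samples already taken from the list. The factor starts at $O(1/\log^2k)$ and rises to $1$ over $\Theta(\log k)$ scales. Its rise would destroy the convexity of $y_I$ for small sets $I$. We repair this separately at each scale, at a total cost of $O(1/(k\log k))$.

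\paragraph{Parameters.} The following notation is local to the construction. Let $r=1-1/k$, $R=\lfloor k^{1/10}\rfloor$ and $N=\lceil3k\ln k\rceil$. For $a\in\N$ and $\theta\in[R]$, put
\[
\ell_a=10+\sum_{j=1}^{a+1}\frac1j,\qquad L=\ell_R,\qquad \kappa(a)=\min\{1,\ell_a/L\}^2,\qquad \beta_\theta=\kappa(\theta)-\kappa(\theta-1).
\]
Then $L=\Theta(\log k)$, and
\begin{equation}\label{eq:beta}
\kappa(0)=\frac{121}{L^2},\qquad \sum_\theta\beta_\theta=1-\kappa(0),\qquad
0\le\beta_\theta\le\frac{2\ell_\theta}{(\theta+1)L^2}=\frac{2\kappa(\theta)}{(\theta+1)\ell_\theta}.
\end{equation}
Let
\[
\zeta_\theta(a)=1+\min\{a,\theta\},\qquad \tau_\theta=\frac{4k}{\ell_\theta},\qquad
\Psi_\theta(S)=\int_0^S\min\{1,(z/\tau_\theta-1)^+\}\,dz.
\]
The function $\Psi_\theta$ is convex and non-decreasing. It vanishes for $S\le\tau_\theta$ and equals $S-\frac32\tau_\theta$ for $S\ge2\tau_\theta$. Set
\[
B=\sum_\theta\beta_\theta(\theta+1)\le R+1,\qquad \sigma=\frac3{2k^2}\sum_\theta\beta_\theta\tau_\theta\le\frac{12}{kL}.
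\]
Write $\Delta g(a)=g(a+1)-g(a)$. Define $\eta:\N\to\mathbb{R}$ by $\eta(a)=0$ for $a\ge R$ and
\[
\Delta\eta(a)=\sum_\theta\beta_\theta(\theta-a)^+=B-\sum_\theta\beta_\theta\zeta_\theta(a).
\]
Then $|\eta|\le R^2$, $|\Delta\eta|\le R$ and $\Delta^2\eta=\kappa-1$.

Finally, for $g:\N\to\mathbb{R}$ and $0\le\nu\le N+3$, let $g^{(\nu)}(a)=\E\,g\big(a+\mathrm{Bin}(N+3-\nu,1/k)\big)$. This smoothing commutes with $\Delta$, preserves pointwise inequalities, and satisfies
\begin{equation}\label{eq:smooth}
g^{(\nu)}=g^{(\nu+1)}+\tfrac1k\,\Delta g^{(\nu+1)}.
\end{equation}

\paragraph{The table.} For $\nu=|x|\le N+2$ and $I\subseteq[k]$, define
\begin{align*}
u(x)&=r^\nu\Big(1-\frac{\sigma\nu}k+\frac1{k^2}\sum_{j=1}^k\eta^{(\nu)}(x_j)\Big),\\
P(x)&=1+r\sigma-\frac{rB}k-\frac{\sigma\nu}k+\frac1{k^2}\sum_{j=1}^k\eta^{(\nu+1)}(x_j+1),\qquad
S_\theta(x,I)=\sum_{i\in I}\zeta_\theta^{(\nu+1)}(x_i),\\
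y_I(x)&=r^\nu\Big(\frac{|I|}kP(x)+\frac r{k^2}\sum_\theta\beta_\theta\Psi_\theta\big(S_\theta(x,I)\big)\Big).
\end{align*}
Let $\Delta_l$ denote the forward difference in $x_l$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:valid}
The following hold for sufficiently large $k$.
\begin{enumerate}
\item[(a)] $y_{[k]}(x)=u(x)$ for $|x|\le N+2$, and $y_{[k]-i}(x)=u(x+\be_i)$ for $|x|\le N+1$.
\item[(b)] $y_\varnothing=0$, and $y_I(x)$ is non-decreasing and supermodular in $I$ for $|x|\le N+2$.
\item[(c)] $\Delta_l(y_I-y_{I-i})(x)\le0$ for $|x|\le N$, $i\in I$ and $l\in[k]$.
\item[(d)] $\Delta_i\Delta_ly_I(x)\ge0$ for $|x|\le N$ and all $i,l\in[k]$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
For $|x|\le N+2$, let
\[
h(x,J)=1-\frac{\big(y_{[k]\setminus J}(x)-2k^{-3}\big)^+}{u(\zero)}.
\]
For $N\le|x|\le N+2$ we have $y_I(x)\le u(x)\le2r^N\le2k^{-3}$, so $h=1$ there. Extend $h$ by $1$ to all larger $x$. Summing (c) along a chain from $\varnothing$ to $I$ shows that $y_I$ is non-increasing in $x$. Hence (b)--(d) give (T1)--(T3) and $h\ge0$, since truncation preserves these properties. By (a), $h$ is perfect.

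It remains to compute $u(\one)/u(\zero)$. Let $Y\sim\mathrm{Bin}(k,1/k)$, so that $\E Y=1$ and $\eta^{(0)}(0)=\E\,\eta^{(k)}(Y)$. Every $g:\N\to\mathbb{R}$ satisfies $g(m)=g(0)+m\Delta g(0)+\sum_{a\ge0}(m-a-1)^+\Delta^2g(a)$. Therefore
\[
\eta^{(k)}(1)-\eta^{(0)}(0)=\sum_{a\ge0}\E(Y-a-1)^+\big(1-\kappa^{(k)}(a)\big).
\]
Since $\ell_a\le12\sqrt{a+1}$, we have $\kappa^{(k)}(a)=O((a+\log k)/L^2)=O((a+1)/L)$. Moreover,
\[
\sum_a\E(Y-a-1)^+=\E\binom Y2=\frac r2,\qquad
\sum_a(a+1)\,\E(Y-a-1)^+=\E\binom{Y+1}3=O(1).
\]
Thus $\eta^{(k)}(1)-\eta^{(0)}(0)\ge\frac12-O(1/L)$. Now $u(\zero)=1+\eta^{(0)}(0)/k=1+O(R^2/k)$, and $u(\one)=r^k(1-\sigma+\eta^{(k)}(1)/k)$. Using $r^k=e^{-1}(1-\frac1{2k}+O(k^{-2}))$, we obtain
\[
\frac{u(\one)}{u(\zero)}\ge r^k\Big(1+\frac1{2k}-O\Big(\frac1{kL}\Big)\Big)\ge\frac1e-O\Big(\frac1{kL}\Big).
\]
The term $2k^{-3}$ changes $h(\one,\varnothing)$ by only $O(k^{-3})$.
\end{proof}

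\paragraph{Proof of Theorem~\ref{thm:many}.} Combine (\ref{eq:rhod}) with Propositions~\ref{prop:lower} and~\ref{prop:upper}. The finitely many remaining values of $d$ only affect the constant. \qed

\appendix
\section{Supplementary Materials of Section~\ref{sec:many}}

\subsection{Proof of Lemma~\ref{lem:valid}}\label{app}

We use the notation of Section~\ref{sec:construction}. All implied constants are absolute.

\paragraph{Part (a).} The formula for $u$ is meaningful up to $|x|=N+3$. For $\nu=|x|\le N+2$ it gives
\[
u(x+\be_i)=r^{\nu+1}\Big(1-\frac{\sigma(\nu+1)}k+\frac1{k^2}\sum_j\eta^{(\nu+1)}(x_j)+\frac1{k^2}\Delta\eta^{(\nu+1)}(x_i)\Big).
\]
Summing over $i$ and applying (\ref{eq:smooth}), we get $\sum_iu(x+\be_i)=(k-1)u(x)-\sigma r^{\nu+1}$. With $w_i=u(x)-u(x+\be_i)$, this reads
\begin{equation}\label{eq:sumw}
\sum_iw_i=u(x)+\sigma r^{\nu+1}.
\end{equation}
Identity (\ref{eq:smooth}) also gives $\eta^{(\nu)}(a)-r\eta^{(\nu+1)}(a)=\eta^{(\nu+1)}(a+1)/k$. Together with $\Delta\eta=B-\sum_\theta\beta_\theta\zeta_\theta$, this yields
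\[
w_i=r^\nu\Big(\frac{P(x)}k+\frac r{k^2}\sum_\theta\beta_\theta\zeta_\theta^{(\nu+1)}(x_i)\Big).
\]
If $|I|\ge k-1$, then $S_\theta(x,I)\ge k-1\ge2\tau_\theta$ for every $\theta$, so $\Psi_\theta(S_\theta)=S_\theta-\frac32\tau_\theta$. By the definition of $\sigma$,
\[
y_I(x)=\sum_{i\in I}w_i-\sigma r^{\nu+1}.
\]
Both identities in (a) now follow from (\ref{eq:sumw}).

\paragraph{Part (b).} We have $P=1+O(R^2/k)>0$. Each $S_\theta(x,\cdot)$ is additive with positive weights. Each $\Psi_\theta$ is convex and non-decreasing, with $\Psi_\theta(0)=0$. This proves (b).

\paragraph{Difference estimates.} From now on let $\nu=|x|\le N$. Consider a sum $\Sigma(x)=\sum_{j\in I}g^{(|x|+1)}(x_j)$. A step in $x$ also raises $|x|$, so (\ref{eq:smooth}) gives
\[
\Delta_l\Sigma(x)=[l\in I]\,\Delta g^{(\nu+2)}(x_l)-\frac1k\sum_{j\in I}\Delta g^{(\nu+2)}(x_j),
\]
where $[\cdot]$ denotes an indicator. Applying this formula once more,
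\[
\Delta_i\Delta_l\Sigma(x)=[i=l\in I]\,\Delta^2g^{(\nu+3)}(x_i)+O(\|\Delta^2g\|_\infty/k).
\]
Let $\chi_\theta$ be the indicator function of $\{\theta\}$. Then $\Delta\zeta_\theta\in\{0,1\}$ and $\Delta^2\zeta_\theta(a)=-\chi_\theta(a+1)$. Put
\[
(\hat\kappa,\hat\chi_\theta)=\begin{cases}\big(\kappa^{(\nu+3)}(x_i+1),\ \chi_\theta^{(\nu+3)}(x_i+1)\big)&\text{if }i=l,\\ (1,0)&\text{if }i\ne l.\end{cases}
\]
We obtain
\begin{align}
\Delta_lP&=O(R/k^2), & k^2\Delta_i\Delta_lP&=\hat\kappa-1+O(1/k),\label{eq:dP}\\
|\Delta_lS_\theta|&\le1, & \Delta_i\Delta_lS_\theta&\ge-\hat\chi_\theta-O(1/k).\label{eq:dS}
\end{align}
The bounds on first differences also hold at $|x|=N+1$. Note further that $0\le\Psi_\theta'\le1$, and that $\Psi_\theta'$ is Lipschitz with constant $1/\tau_\theta=O(L/k)$.

\paragraph{Part (c).} Write $y_I-y_{I-i}=r^\nu W$, where
\[
W=\frac Pk+\frac r{k^2}\sum_\theta\beta_\theta\big[\Psi_\theta(S'_\theta+z_\theta)-\Psi_\theta(S'_\theta)\big],\qquad
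S'_\theta=S_\theta(x,I-i),\quad z_\theta=S_\theta(x,\{i\}).
\]
We need $r\Delta_lW\le W/k$. A step in $x$ changes each of $S'_\theta$ and $z_\theta$ by at most $1$, and $z_\theta\le R+1$. So it raises each bracket by at most $1+(R+1)/\tau_\theta$. By (\ref{eq:beta}) and (\ref{eq:dP}),
\[
k^2r\Delta_lW\le1-\kappa(0)+O(k^{-1/2}),\qquad\text{whereas}\qquad kW\ge P\ge1-O(k^{-1/2}).
\]
Since $\kappa(0)=121/L^2$, the claim holds for large $k$.

\paragraph{Part (d).} For any function $Q$ of $x$, we have $\Delta_i\Delta_l(r^{|x|}Q)=r^\nu\,\mathcal{D}Q$, where
\[
\mathcal{D}Q=r^2\Delta_i\Delta_lQ-\frac rk(\Delta_iQ+\Delta_lQ)+\frac Q{k^2}.
\]
By (\ref{eq:dP}),
\begin{equation}\label{eq:DP}
k^2\,\mathcal{D}P=\hat\kappa+O(k^{-1/2}).
\end{equation}
Let $Q_\theta(x)=\Psi_\theta(S_\theta(x,I))$. Then $Q_\theta\ge0$ and $|\Delta_lQ_\theta|\le1$. Expanding $\Psi_\theta$ around $S_\theta(x,I)$ gives $\Delta_i\Delta_lQ_\theta=\Psi'_\theta(S_\theta)\,\Delta_i\Delta_lS_\theta+O(L/k)$. Hence, by (\ref{eq:dS}),
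\begin{equation}\label{eq:DQ}
\mathcal{D}Q_\theta\ge-\hat\chi_\theta-O(L/k).
\end{equation}

Let $\omega=|I|/k$, and call a scale $\theta$ \emph{live} if $|I|(\theta+1)>\tau_\theta$. If $\theta$ is not live, then $Q_\theta$ vanishes identically. If it is live, then $\omega>4/((\theta+1)\ell_\theta)$, and this has two consequences.
\begin{itemize}
\item By (\ref{eq:beta}), $\beta_\theta\le\omega\kappa(\theta)/2$. Thus $\sum_{\theta\text{ live}}\beta_\theta\chi_\theta\le\omega\kappa/2$ pointwise, and after smoothing $\sum_{\theta\text{ live}}\beta_\theta\hat\chi_\theta\le\omega\hat\kappa/2$.
\item We have $1\le\omega(R+1)L$. Thus the error term in (\ref{eq:DQ}) is $O(\omega RL^2/k)=O(\omega k^{-1/2})$.
\end{itemize}
Combining these facts with (\ref{eq:DP}), (\ref{eq:DQ}) and $\sum_\theta\beta_\theta\le1$,
\[
k^2r^{-\nu}\Delta_i\Delta_ly_I=\omega k^2\,\mathcal{D}P+r\sum_{\theta\text{ live}}\beta_\theta\,\mathcal{D}Q_\theta\ge\omega\Big(\frac{\hat\kappa}2-O(k^{-1/2})\Big).
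\]
Since $\hat\kappa\ge\kappa(0)=121/L^2$, the right side is non-negative for large $k$. \qed

\end{document}
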